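\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\textbf{A one-variable proof of local convergence for the constrained
higher-order Newton method of Ahmadi, Chaudhry, and Zhang}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
We give a short proof of a theorem of ter Voert and de Klerk
[arXiv:2609.01001]: the $d$th-order Newton method of Ahmadi, Chaudhry, and Zhang
is well defined and converges locally with order $d$ under SOS-convex
constraints. We obtain the same radius and the same constant, using only
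textbook facts. To show that the regularization parameter exists, we expand the
Taylor polynomial in powers of linear forms, which leaves a question about
univariate trinomials. Continuity of the parameter follows from convexity.
Convergence with order $d$ follows from the sign of one directional derivative,
and the stated constant from the Cauchy--Schwarz inequality. No Gram matrices,
quadrature rules, or semidefinite duality are needed. The proof also divides the
known error bound by at least $(d+1)^2/4$ wherever that bound guarantees
progress.

\medskip\hrule

\section{Introduction}

Newton's method minimizes a smooth function $f:\R^n\to\R$ by repeatedly
minimizing a quadratic Taylor model. Taylor models of degree $d\geq3$ are more
accurate, but they need not be convex. Ahmadi, Chaudhry, and Zhang \cite{ACZ}
repair the model at an iterate $x$ by adding $t(x)\|y-x\|^{d'}$, where
$d'\in\{d+1,d+2\}$ is even and $t(x)\geq0$ is the least weight that makes the sum
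SOS-convex. Semidefinite programming yields both this weight and the minimizer
$x^+$ of the repaired model.

Ter Voert and de Klerk \cite{VK} analyzed the method in the presence of
SOS-convex constraints. Their main result (Theorems~5.4 and~5.6 in \cite{VK})
concerns a $\mu$-strongly convex $f$ with an $L$-Lipschitz $d$th derivative and
constrained minimizer $x^*$. It says that the method is well defined, and that
\begin{equation}\label{eq:main}
\|x^+-x^*\|\leq\Big(\frac{d'}2\Big)^2\frac2\mu
\Big(\frac L{d!}+\Big(\max_{\|z-x^*\|\leq r}t(z)\Big)d'\max\{r,1\}\Big)
\|x-x^*\|^d
\end{equation}
whenever $\|x-x^*\|\leq r:=\big((d-1)!\,\mu/(2L)\big)^{1/(d-1)}$. In this paper,
we prove this result in full by reducing it to statements about polynomials in
one variable.

\subsection{Previous research}

The only earlier proof we know is that of \cite{VK}, which builds on the
unconstrained proof in \cite{ACZ}. Most of its work lies in two preliminary
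steps.

The first step controls $t(x)$. Ahmadi, Chaudhry, and Zhang
\cite[Lemma~2]{ACZ} show that $\|u\|^2+\|u\|^{d'}$ is interior to the SOS-convex
cone. They construct positive definite Gram matrices by induction on the degree,
using Schur complements. From this lemma, ter Voert and de Klerk derive strict
feasibility by rescaling, and then continuity of $t$ by perturbation.

The second step bounds the integral of a nonnegative polynomial from below by
its value at an endpoint. This bound is used both for the existence of $x^+$ and
for convergence. In \cite{ACZ}, it comes from Clenshaw--Curtis quadrature. The
sharp version behind \eqref{eq:main} is derived in \cite{VK} from the
Markov--Luk\'acs theorem, semidefinite duality, and the inverse of the Hilbert
matrix. That version goes back to Luk\'acs \cite{Lukacs}.

Several other works are related to our arguments. Doikov and Nesterov \cite{DN}
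prove local convergence of tensor methods from strong convexity of the objective
and the gradient error of the model. They require a lower bound on the
regularization weight in terms of $L$, which $t(x)$ need not satisfy. Ahmadi,
Dibek, and Hall \cite{ADH} reduce SOS-convexity to one variable for
separable-plus-quadratic polynomials. Zhang and Niu \cite{ZN} use powers of
linear forms to build difference-of-convex decompositions. Cartis and Zhu
\cite{CZ} prove a related result on strongly regularized nonconvex models, again
through positive definite Gram matrices.

\subsection{Outline and contributions}

Sections~2 and~3 fix the notation and recall the method. The whole proof
consists of Lemmas~\ref{lem:legendre} and~\ref{lem:convexify} and
Theorems~\ref{thm:defined} and~\ref{thm:main}. It uses no result of \cite{ACZ}
or \cite{VK}, and it differs from their argument as follows.
\begin{itemize}
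\item Feasibility comes down to the nonnegativity of a trinomial
$\lambda+cs^j+ts^{d'-2}$ for large $t$. Continuity of $t(x)$ is then automatic,
because the least weight is a convex function of the Taylor coefficients. The
interior of the SOS-convex cone plays no role.
\item Neither the existence of $x^+$ nor convergence with order $d$ needs an
integral bound. The model already slopes upward at a short distance from $x^*$,
so its minimizer cannot lie farther away. This removes the factor $(d'/2)^2$
from \eqref{eq:main} whenever the right-hand side is at most $\|x-x^*\|$.
\item An integral bound is needed only to obtain \eqref{eq:main} on the rest of
the ball, and only for polynomials that are nonnegative on all of $\R$. For
these, it is one application of Cauchy--Schwarz.
\end{itemize}
The Cauchy--Schwarz argument is classical, and the way we apply the resulting
bound is that of \cite{ACZ,VK}.

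The remaining parts are complements. Section~5.1 gives a direct proof of the
active-set theorem of \cite{VK}. Section~6 shows that the factor $(d'/2)^2$ is
asymptotically exact on the boundary of the ball, and Section~7 weakens the
assumptions. We do not revisit the performance estimation problems or the
globally convergent variant in \cite{VK}.

\section{Prerequisites}

\subsection{Higher-order Taylor expansion}

Fix $d\geq2$, and write $d'=2k$ for the even element of $\{d+1,d+2\}$. Thus
$k\geq2$ and $d<2k$. For $f\in C^d(\R^n)$, let $T_{x,d}$ be its Taylor polynomial
of order $d$ at $x$, and let $R_{x,d}:=f-T_{x,d}$. Vectors carry the Euclidean
norm and tensors the induced norm. If $\nabla^df$ is $L$-Lipschitz, then
Taylor's theorem gives (see, e.g., Section~2 in \cite{DN})
\begin{equation}\label{eq:taylor}
\|\nabla R_{x,d}(y)\|\leq\frac{L\|y-x\|^d}{d!},\qquad
\|\nabla^2R_{x,d}(y)\|\leq\frac{L\|y-x\|^{d-1}}{(d-1)!}.
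\end{equation}

\subsection{SOS-convex polynomials}

We abbreviate ``sum of squares of polynomials'' to \emph{SOS}, and write
$F\sqsupseteq G$ when $F-G$ is SOS. A polynomial $p$ is \emph{SOS-convex} when
its Hessian form
\[
H_p(u,v):=\ip{\nabla^2p(u)v}{v}
\]
is SOS in $(u,v)$. This property implies convexity and is invariant under
translation. In each bounded degree, the SOS polynomials form a closed convex
cone (see, e.g., \cite{Laurent}), and hence so do the SOS-convex ones.

Positive semidefinite quadratic forms are SOS. So are univariate polynomials
that are nonnegative on $\R$, as one sees by factoring over $\mathbb{C}$.

We also use that \emph{the powers $\ip{a}{u}^j$, $a\in\R^n$, span the forms of
degree $j$ in $u$}. Indeed, if a linear functional $\Lambda$ vanishes on all of
them, then $\sum_{|\alpha|=j}\binom j\alpha\Lambda(u^\alpha)a^\alpha=0$ for all
$a$, so $\Lambda$ vanishes on every monomial.

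\section{The method in the setting of SOS-convex constraints}

Let $g_1,\dots,g_m$ be SOS-convex polynomials such that
\[
C:=\{y\in\R^n:g_1(y)\leq0,\dots,g_m(y)\leq0\}
\]
is nonempty. The goal is to find the minimizer $x^*$ of a strongly convex
function $f\in C^d(\R^n)$ over $C$.

\begin{algorithm}[Algorithm~3.1 in \cite{VK}]\label{alg}
At an iterate $x\in\R^n$, compute
\begin{equation}\label{eq:t}
t(x):=\min\big\{t\geq0:\ y\mapsto T_{x,d}(y)+t\|y-x\|^{d'}
\text{ is SOS-convex}\big\}.
\end{equation}
Then move to the minimizer $x^+$ over $C$ of
\[
\psi_{x,d}(y):=T_{x,d}(y)+t(x)\|y-x\|^{d'}.
\]
\end{algorithm}

\section{Polynomial integral lower bound}

Let $P_j$ be the Legendre polynomial of degree $j$ on $[0,1]$, normalized by
$P_j(0)=1$. These polynomials are orthogonal, and $\int_0^1P_j^2=1/(2j+1)$. The
following lemma is a special case of the inequality of Luk\'acs \cite{Lukacs}.
Its proof is the standard one for the extremal property of kernel polynomials
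\cite[Section~3.1]{Szego}.

\begin{lemma}[cf.\ Theorem~4.1 in \cite{VK}]\label{lem:legendre}
If a polynomial $p$ of degree at most $2k-2$ is nonnegative on $\R$, then
$p(0)\leq k^2\int_0^1p$.
\end{lemma}

\begin{proof}
Since $p$ is SOS and the claim is linear in $p$, we may assume that
$p=(\sum_{j<k}b_jP_j)^2$. By Cauchy--Schwarz,
\[
p(0)=\Big(\sum_{j<k}b_j\Big)^2
\leq\sum_{j<k}(2j+1)\cdot\sum_{j<k}\frac{b_j^2}{2j+1}=k^2\int_0^1p.\qedhere
\]
\end{proof}

\section{Proof of local convergence with order $d$}

We work under the two hypotheses of \cite{VK}.

\begin{assumption}\label{ass:mu}
For some $\mu>0$, we have $\nabla^2f\succeq\mu I$ on $\R^n$.
\end{assumption}

\begin{assumption}\label{ass:L}
For some $L\geq0$, the map $\nabla^df$ is $L$-Lipschitz on $\R^n$.
\end{assumption}

We begin by showing that a large enough weight always exists.

\begin{lemma}[cf.\ Lemmas~2 and~3 in \cite{ACZ}]\label{lem:convexify}
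Let $p$ be a polynomial on $\R^n$ of degree less than $2k$ with
$A:=\nabla^2p(0)\succ0$. Then $p+t\|\cdot\|^{2k}$ is SOS-convex for all large
$t$.
\end{lemma}

\begin{proof}
Expand the terms of $p$ of degrees $3,\dots,2k-1$ in powers of linear forms, and
differentiate twice. This gives
\[
H_p(u,v)=\ip{Av}{v}+\frac1N\sum_{i=1}^Nc_i\ip{a_i}{u}^{j_i}\ip{a_i}{v}^2
\]
with $N\geq1$, real $c_i$, unit vectors $a_i$, and $0<j_i<2k-2$. Let $\lambda>0$
be the least eigenvalue of $A$. For every unit vector $a$, we have
$\ip{Av}{v}\sqsupseteq\lambda\ip{a}{v}^2$ and
\[
H_{\|\cdot\|^{2k}}=2k\|u\|^{2k-2}\|v\|^2+4k(k-1)\|u\|^{2k-4}\ip{u}{v}^2
\sqsupseteq\ip{a}{u}^{2k-2}\ip{a}{v}^2.
\]
For the last relation, choose orthonormal coordinates with $a=e_1$: then
$u_1^{2k-2}v_1^2$ is one of the squares in the expansion of
$\|u\|^{2k-2}\|v\|^2$. Averaging both relations over $a=a_1,\dots,a_N$ gives,
for $t\geq0$,
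\[
H_{p+t\|\cdot\|^{2k}}\sqsupseteq
\frac1N\sum_{i=1}^N\big(\lambda+c_is_i^{j_i}+ts_i^{2k-2}\big)\ip{a_i}{v}^2,
\qquad s_i:=\ip{a_i}{u}.
\]
In the trinomial $\lambda+c_is^{j_i}+ts^{2k-2}$, the middle term is dominated by
the first on an interval around $0$, and by the last outside that interval once
$t$ is large. Each trinomial is then nonnegative on $\R$, and hence SOS.
\end{proof}

\begin{theorem}[cf.\ Lemma~5.2 and Theorem~5.4 in \cite{VK}]\label{thm:defined}
Under Assumption~\ref{ass:mu}, the minimum $t(x)$ in \eqref{eq:t} exists for
every $x\in\R^n$ and depends continuously on $x$, and $\psi_{x,d}$ has exactly
one minimizer over $C$.
\end{theorem}

\begin{proof}
The polynomials $p$ in Lemma~\ref{lem:convexify} form an open convex subset of a
finite-dimensional space. Let $\tau(p)$ be the least $t\geq0$ that makes
$p+t\|\cdot\|^{2k}$ SOS-convex. By the lemma, and since the SOS-convex cone is
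closed and convex, $\tau$ is a well-defined finite convex function on this set.
It is therefore continuous \cite[Theorem~10.1]{Rockafellar}, and so is
$t(x)=\tau(T_{x,d}(x+\cdot))$.

We have $\nabla^2\psi_{x,d}(x)=\nabla^2f(x)\succ0$. On every ray from $x$, the
model is thus a convex polynomial of degree at least $2$, and tends to
$+\infty$. An unbounded closed convex set contains a ray from each of its points
\cite[Section~8]{Rockafellar}, so all sublevel sets of $\psi_{x,d}$ are compact.
Hence a minimizer over $C$ exists. If there were two, then $\psi_{x,d}$ would be
constant on the segment between them, and so on a whole line, contradicting
compactness.
\end{proof}

We now prove the error bounds. Part~(b) is the theorem of ter Voert and de
Klerk. Part~(a) is an improvement near $x^*$ that does not use
Lemma~\ref{lem:legendre}.

\begin{theorem}[cf.\ Theorem~5.6 in \cite{VK}]\label{thm:main}
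Let Assumptions~\ref{ass:mu} and~\ref{ass:L} hold, and let $x\in\R^n$. Put
\[
\varepsilon:=\|x-x^*\|,\quad
\delta:=\frac2\mu\Big(\frac L{d!}\varepsilon^d+t(x)d'\varepsilon^{d'-1}\Big),
\quad r:=\Big(\frac{(d-1)!\,\mu}{2L}\Big)^{\frac1{d-1}},
\]
with $r:=\infty$ if $L=0$.
\begin{itemize}
\item[(a)] If $k^2\delta\leq\varepsilon$, then $\|x^+-x^*\|\leq\delta$.
\item[(b)] If $\varepsilon\leq r$, then $\|x^+-x^*\|\leq k^2\delta$. In
particular, \eqref{eq:main} holds for $L>0$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $x^+=x^*+\rho w$ with $\rho>0$ and $\|w\|=1$. Consider the
slope of the model along this line,
\[
\varphi(s):=\ip{\nabla\psi_{x,d}(x^*+sw)}{w}.
\]
It is a nondecreasing polynomial on $\R$ of degree less than $2k$. The segment
$[x^*,x^+]$ lies in $C$, so optimality of its endpoints gives
$\ip{\nabla f(x^*)}{w}\geq0$ and $\varphi(\rho)\leq0$. Now write
$\psi_{x,d}=f-R_{x,d}+t(x)\|\cdot-x\|^{d'}$ and bound the three slopes
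separately:
\begin{equation}\label{eq:slope}
\varphi(s)\geq\mu s-\frac L{d!}(\varepsilon+s)^d-t(x)d'\varepsilon^{d'-1}
\qquad(s\geq0).
\end{equation}
The first term comes from strong convexity, and the second from
\eqref{eq:taylor}. For the third, the slope of the convex regularizer at $s$ is
at least its slope at $0$.

(a) If $\delta=0$, then \eqref{eq:slope} gives $\varphi(s)\geq\mu s-Ls^d/d!>0$
for small $s>0$, contradicting $\varphi(\rho)\leq0$. Otherwise, we use
$\varepsilon+\delta\leq(1+k^{-2})\varepsilon$ in \eqref{eq:slope} to get
\[
\varphi(\delta)\geq\mu\delta-(1+k^{-2})^d\,\frac{\mu\delta}2>0.
\]
Here $(1+k^{-2})^d<2$, since it is at most $125/64$ for $k=2$ and at most
$e^{2/3}$ for $k\geq3$. Thus $\varphi(\rho)<\varphi(\delta)$, and so
$\rho<\delta$.

(b) By \eqref{eq:slope}, $\varphi(0)\geq-\mu\delta/2$. The same splitting of
$\psi_{x,d}$ and \eqref{eq:taylor} give
$\varphi'(0)\geq\mu-L\varepsilon^{d-1}/(d-1)!\geq\mu/2$.
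Lemma~\ref{lem:legendre}, applied to $s\mapsto\rho\varphi'(\rho s)$, now yields
\[
\frac{\mu\rho}2\leq\rho\varphi'(0)\leq k^2\big(\varphi(\rho)-\varphi(0)\big)
\leq k^2\,\frac{\mu\delta}2.
\]
Hence $\rho\leq k^2\delta$. This implies \eqref{eq:main}, because $k=d'/2$,
$\varepsilon^{d'-1}\leq\max\{r,1\}\varepsilon^d$, and the continuous function
$t$ attains its maximum on the ball.
\end{proof}

Part~(a) alone gives local convergence with order $d$. Since $t$ is continuous,
there is a constant $K$ such that $\delta\leq K\varepsilon^d$ for
$\varepsilon\leq1$. On the ball where also $k^2K\varepsilon^{d-1}\leq1$, we get
$\|x^+-x^*\|\leq K\varepsilon^d\leq\varepsilon/4$. Iterates that start in this
ball therefore stay in it and converge to $x^*$ with order $d$.

\subsection{Active-set identification}

For $y\in C$, let $I(y):=\{i:g_i(y)=0\}$. Ter Voert and de Klerk deduce the next
result from a perturbation theorem of Robinson \cite{Robinson}. A
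feasible-direction argument, in the spirit of Burke and Mor\'e \cite{BM}, is
enough.

\begin{theorem}[Theorem~5.9 in \cite{VK}]
Let Assumptions~\ref{ass:mu} and~\ref{ass:L} hold. Suppose that the vectors
$\nabla g_i(x^*)$, $i\in I(x^*)$, are linearly independent, and that
$\nabla f(x^*)=-\sum_{i\in I(x^*)}\lambda_i\nabla g_i(x^*)$ with all
$\lambda_i>0$. Then $I(x^+)=I(x^*)$ for all $x$ close enough to $x^*$.
\end{theorem}

\begin{proof}
As $x\to x^*$, Theorems~\ref{thm:defined} and~\ref{thm:main} give $x^+\to x^*$
and $\nabla\psi_{x,d}(x^+)\to\nabla f(x^*)$. In particular,
$I(x^+)\subseteq I(x^*)$ for $x$ near $x^*$.

Fix $i\in I(x^*)$. By linear independence, for any $M$ there is a $v$ with
$\ip{\nabla g_i(x^*)}{v}=M$ and $\ip{\nabla g_j(x^*)}{v}=-1$ for
$j\in I(x^*)\setminus\{i\}$. Since $\lambda_i>0$, we can fix $M$ so large that
$\ip{\nabla f(x^*)}{v}<0$. For $x$ near $x^*$, the model and all these $g_j$
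then have negative slope at $x^+$ in the direction $v$. If $g_i(x^+)<0$, a short
step along $v$ would stay in $C$ and lower the model, which is impossible. So
$i\in I(x^+)$.
\end{proof}

\section{Worst-case performance for univariate $f$}

In view of part~(a), one might hope to drop the factor $k^2$, and with it
Lemma~\ref{lem:legendre}, on the whole ball of radius $r$. This is not possible:
the ratio of the two sides of \eqref{eq:main} can tend to $1$ as $d\to\infty$.

\begin{proposition}
For every even $d\geq8$, there is a univariate $f$ satisfying
Assumptions~\ref{ass:mu} and~\ref{ass:L} such that, for $C=\R$ and some $x$ with
$|x-x^*|=r$, the two sides of \eqref{eq:main} are $\frac{d^2}{4(d+1)}$ and
$\frac{(d+2)^2}{4d}$.
\end{proposition}

\begin{proof}
Let $\ell:=d/2$ and $Q:=\ell^{-2}\sum_{j<\ell}(2j+1)P_j$. Then $Q(0)=1$ and
$\int_0^1Qq=q(0)/\ell^2$ whenever $\deg q<\ell$. Hence
$\int_0^1Q^2=\ell^{-2}$. Moreover, $Q$ is an orthogonal polynomial for the
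weight $s$ on $[0,1]$, so all its zeros lie in $(0,1)$. Thus $Q^2$ is convex up
to its first zero, and beyond that zero its tangent at $0$ is negative. Since
$P_j'(0)=-j(j+1)$ gives $2Q'(0)=1-\ell^2$, we conclude that
\begin{equation}\label{eq:tangent}
Q(s)^2\geq1-(\ell^2-1)s\qquad(s\in\R).
\end{equation}
Put $S:=\ell^2/(d+1)$, and define $f$ by $f(1)=f'(1)=0$ and
\[
f''(y)=p(y)+\tfrac12|y|^{d-1},\qquad
p(y):=\frac{d+1}{2d}\,Q\Big(\frac{y-1}S\Big)^2.
\]
By \eqref{eq:tangent},
\[
2f''(1+h)\geq1+\frac1d-\kappa h+|1+h|^{d-1},\qquad
\kappa:=\frac{(d+1)^2}d\Big(1-\frac4{d^2}\Big),
\]
and $d-1\leq\kappa\leq d+2$. For $h\leq0$, this lower bound is at least $2$,
because $|1+h|^{d-1}\geq1+(d-1)h$. For $h\geq0$, it is at least
$2+\frac1d-3h+\binom{d-1}2h^2$, which is at least $2$ because
$9\leq2(d-1)(d-2)/d$. So we may take $\mu=1$. As $\deg p=d-2$, we may take
$L=(d-1)!/2$. Then $r=1$ and $x^*=1$.

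For every $z$, since $d-1$ is odd,
\[
T_{z,d}''(y)=p(y)+\tfrac12\operatorname{sign}(z)\big(y^{d-1}-(y-z)^{d-1}\big)
\geq0.
\]
Hence $t\equiv0$, and for $x=0$ the right-hand side of \eqref{eq:main} is
$(d+2)^2/(4d)$. Finally, $\psi_{0,d}''=p$,
$\psi_{0,d}'(1)=f'(1)-\frac1{2d}=-\frac1{2d}$, and
$\int_1^{1+S}p=\frac1{2d}$. Therefore $x^+=1+S$, as required.
\end{proof}

\section{Generalized settings}

The proof also covers both extensions in Section~8 of \cite{VK}. First,
Theorems~\ref{thm:defined} and~\ref{thm:main} hold for any nonempty closed
convex set $C$. Second, let $x^*$ be a local minimizer, and let
Assumptions~\ref{ass:mu} and~\ref{ass:L} hold only on a closed ball of radius
$r_0$ around it. Then Theorem~\ref{thm:defined} holds for $x$ in this ball.
Theorem~\ref{thm:main}(b) holds with $\min\{r,r_0\}$ in place of $r$, because
its proof uses \eqref{eq:slope} only at $s=0$.

\end{document}
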